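\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{E}

\title{Fisher Information of Order $p$\\ and Maximum Likelihood for Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many moments of the score are needed for likelihood estimates to attain
the information bound in the model with $d$ coordinatewise scale parameters.
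Suppose that the density is continuous off the coordinate hyperplanes and that the
score has a moment of order $p\ge2$. If $p>d-1$, then with probability tending to one
the likelihood has an asymptotically efficient local maximum. This threshold is sharp.
For each $d\ge3$ there is a smooth density near the lognormal, with a score moment of
order $d-1$, for which, with probability as close to one as desired, the likelihood has
no local maximum anywhere, at any sample size. Admitting all roots of the likelihood
equation can lower the threshold by at most about one half: for each $d\ge3$ there is a
smooth density near the lognormal, with a score moment of order $\lceil d/2\rceil$, for
which no sequence of roots is $\sqrt n$-consistent. For roots the two bounds match when
$d=3$; a gap remains when $d\ge4$.
\end{abstract}

\section{Motivation and Definition}

A distribution $F$ on $\R^d$ generates the scale model
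$(F_\sigma)_{\sigma\in(0,\infty)^d}$, where $F_\sigma$ is the law of $\sigma X$ for
$X\sim F$. Products, quotients, logarithms and exponentials of vectors are taken
coordinatewise. Given i.i.d.\ observations $x_1,\dots,x_n$ and scores
$\phi\colon\R^d\to\R^d$, an M-estimate $S_n$ solves
\begin{equation}\label{M}
   \sum_{i=1}^n\phi(x_i/S_n)=0 .
\end{equation}
For $d=1$, \citet{RR} define Fisher information of scale by optimizing the formal
asymptotic variance of such estimates over smooth~$\phi$, as \citet{Hu} did for
location. They prove that its finiteness is equivalent to $L_2$-differentiability and
to local asymptotic normality (LAN). \citet{Ru} extends this to several dimensions.

The definition was made in the hope that the resulting bound is achieved. The natural
candidate is \eqref{M} with the likelihood score, so one would like to add its
efficiency to the list of consequences. To measure how far this is possible, we let the
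exponent in the definition vary.

\begin{Def}\label{def}
Let $2\le p<\infty$ and $1/p+1/p'=1$. Fisher information of scale of order~$p$ is
\[
  \I_p(F):=\sup_\phi\frac{\bigl|\int\sum_jx_j\,\partial_j\phi_j(x)\,F(dx)\bigr|^p}
                        {\bigl(\int|\phi|^{p'}\,dF\bigr)^{p/p'}},\qquad 0/0:=0,
\]
the supremum being over all compactly supported $C^1$ maps $\phi\colon\R^d\to\R^d$.
\end{Def}

By $L_p$ duality, $\I_p(F)$ is finite iff there is a score $\Lambda\in L_p(F)$ with
\begin{equation}\label{score}
  \int x_j\,\partial_j\psi\,dF=\int\psi\,\Lambda_j\,dF,
  \qquad \psi\in C^1_c(\R^d),\quad j=1,\dots,d,
\end{equation}
and then $\I_p(F)=\int|\Lambda|^p\,dF$. This is the argument of \citet{RR}, and for
$d=1$ a truncation of their test functions shows that $\I_2$ is their $\I_{\rm s1}$.
For higher moments of the score as measures of information, see \citet{Va}.

Let $\F_{d,p}$ consist of all $F$ with $\I_p(F)<\infty$ that have a Lebesgue
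density~$f$ which is continuous off the coordinate hyperplanes. By
\citet[Thm.~2.2]{RR}, $\F_{1,2}$ contains every $F$ with finite information and no atom
at zero. For $F\in\F_{d,p}$ put $I=\int\Lambda\Lambda^{\!\top}dF$ and
\[
   L_n(\sigma)=\prod_{i=1}^n\frac{f(x_i/\sigma)}{\sigma_1\cdots\sigma_d}.
\]
A \emph{local maximum} need not be strict, but is required to have $L_n>0$. If $f$ is
$C^1$ off the coordinate hyperplanes, each local maximum is a \emph{root}, that is, a
solution of \eqref{M} with $\phi=\Lambda$, where $\Lambda_j=-1-x_j\partial_jf/f$.
We call $S_n$ \emph{efficient} if, under each~$F_\sigma$,
\begin{equation}\label{eff}
   \sqrt n\,(\log S_n-\log\sigma)=I^{-1}n^{-1/2}\sum_{i=1}^n\Lambda(x_i/\sigma)+o_P(1).
\end{equation}

Efficient roots exist under the conditions of \citet{Cr}, which dominate higher
derivatives of the log-likelihood; see \citet[Ch.~6]{LeCa} for several parameters and
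\citet{Ge} for a version with two derivatives. For $d=1$, \citet{LC70} obtained
asymptotic normality of maximum likelihood from first order conditions in quadratic
mean. In several dimensions, the first order theory of \citet[Chs.~I and~III]{IH}
controls the likelihood uniformly and needs a moment of order $p>d$. In the other
direction, the examples of \citet{Fe} and those collected by \citet{LC90} show that the
global maximizer can fail. The usual remedy is to select a suitable local maximum or
root, and we study the limits of that remedy.

\section{Main Results}

\begin{Thm}\label{pos}
Let $p\ge2$, $p>d-1$ and $F\in\F_{d,p}$. There is an efficient estimator $S_n$ which,
under each $F_\sigma$, is a local maximum of $L_n$ with probability tending to one.
\end{Thm}

Our counterexamples are small perturbations of one familiar model. Let $\Phi$ be the
standard normal law on~$\R^d$. For $0<\eps<1$, let $\U_{d,p}(\eps)$ be the set of laws
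of $e^U$, where $U\sim G=\kappa\,\Phi$, the function $\kappa$ is positive and
$C^\infty$, and
\begin{equation}\label{near}
   \int(\kappa-1)^2\,d\Phi\le\eps,\qquad\int|\nabla\log\kappa|^p\,dG\le\eps .
\end{equation}
Here $\Lambda(e^u)=u-\nabla\log\kappa(u)$. Hence $\U_{d,p}(\eps)\subset\F_{d,p}$, the
observations have moments of all orders, and $I$ tends to the identity as $\eps\to0$.

\begin{Thm}\label{nomax}
Let $d\ge3$ and $0<\eps<1$. There is $F\in\U_{d,d-1}(\eps)$, with $\kappa\ge1-\eps$,
such that under each~$F_\sigma$:
\begin{enumerate}
\item[i)] with probability at least $1-\eps$, none of $L_1,L_2,\dots$ has a local
maximum in $(0,\infty)^d$;
\item[ii)] almost surely, only finitely many of them have one.
\end{enumerate}
Both statements remain true with ``local maximum'' replaced by ``root at which the
Hessian of $\log L_n$ is negative semidefinite''.
\end{Thm}

This leaves the possibility of an efficient saddle point. A different construction
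excludes that too, at the price of about half the moments.

\begin{Thm}\label{noroot}
Let $d\ge3$, $q=\lceil d/2\rceil$, $r_n=n^{-1/2+1/(3q)}$ and $0<\eps<1$. There is
$F\in\U_{d,q}(\eps)$ such that, under each~$F_\sigma$,
\[
  \limsup_{n\to\infty}\,\Pr\bigl(\text{no root $S$ satisfies }
       |\log S-\log\sigma|\le r_n\bigr)\ge 1/e .
\]
In particular, no $\sqrt n$-consistent estimator is a root with probability tending
to one.
\end{Thm}

\begin{Rem}
After taking logarithms, both examples are smooth location families close to the
standard normal one. The first lies in its $\eps$-contamination neighbourhood. Both are
LAN, and Le~Cam's one-step estimators are efficient in both.
\end{Rem}

\section{Consequences for the Scale Model}

Theorems~\ref{pos} and~\ref{nomax} give an exact threshold for local maxima.

\begin{Prop}
For $d\ge1$ and $2\le p<\infty$, the following are equivalent:
\begin{enumerate}
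\item[i)] $p>d-1$.
\item[ii)] For every $F\in\F_{d,p}$, some efficient estimator is a local maximum of
$L_n$ with probability tending to one.
\item[iii)] For no $F\in\F_{d,p}$ does the probability that $L_n$ has a local maximum
tend to zero.
\end{enumerate}
\end{Prop}

For $C^1$ densities and $d\ge3$, an efficient root is guaranteed if $p>d-1$ and is not
guaranteed if $p\le\lceil d/2\rceil$. So the number of moments required grows linearly
with the dimension, and for $d=3$ the exact condition is $p>2$. For roots we do not
settle the range $\lceil d/2\rceil<p\le d-1$.

In the example of Theorem~\ref{noroot}, other scores do not achieve the bound either.

\begin{Prop}\label{noM}
Let $F$ be as in Theorem~\ref{noroot}. Let $\phi\in L_2(F)$ be continuous on
$(0,\infty)^d$, with $\int\phi\,dF=0$ and $A=\int\phi\Lambda^{\!\top}dF$ nonsingular.
Suppose that $S_n$ solves \eqref{M} with probability tending to one and has the usual
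expansion
\[
  \sqrt n\,(\log S_n-\log\sigma)=A^{-1}n^{-1/2}\sum_{i=1}^n\phi(x_i/\sigma)+o_P(1).
\]
Then its asymptotic covariance $V$ satisfies $V\ge I^{-1}$ and $V\ne I^{-1}$.
\end{Prop}

\appendix
\section{Proofs}

We use the coordinates $u=(\log|x_j|)_j$ and $\theta=\log\sigma$, in which the model is
a location family, and we suppress the ancillary signs. We write $g$ for the density
of~$u$, and regard $\Lambda$ as a function of~$u$ and $L_n$ as a function of~$\theta$.
By \eqref{score}, $\nabla g=-\Lambda g$ in the weak sense. Auxiliary notation is local
to each proof.

\subsection{Efficient local maxima}

We compare the likelihood inside a ball with its values on the boundary, as in the
classical proof. The boundary is selected by the Sobolev inequality on spheres. This
device is well known in analysis; see \citet{Ma} and \citet{BS}.

\begin{Lem}\label{sphere}
Let $p\ge2$, $p>d-1$ and $\delta,M,\gamma>0$. For all small $\beta>0$ the following
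holds. Let $D$ be a continuous $W^{1,p}$ function on a ball of radius $\delta$ in $\R^d$,
with $\|\nabla D\|_p\le M$ and $\operatorname{vol}\{|D|>\beta\}\le\beta$. Then
$|D|\le\gamma$ on a concentric sphere of some radius $r\in(\delta/2,\delta)$.
\end{Lem}

\begin{proof}
For $d=1$ this is immediate. Let $d\ge2$. By Fubini's theorem and Markov's inequality,
there is such a sphere on which $D$ is in $W^{1,p}$, the gradient has $L_p$ norm at
most~$C$, and $\{|D|>\beta\}$ has area at most $C\beta$. Here and below, $C$ depends only
on $d,p,\delta,M$. By Morrey's inequality, $D$ is H\"older continuous on this sphere,
with exponent $\alpha=1-(d-1)/p$ and constant~$C$. Each point of the sphere is within
$C\beta^{1/(d-1)}$ of one where $|D|\le\beta$. Thus
$|D|\le\beta+C\beta^{\alpha/(d-1)}$ on the sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pos}]
Apply the chain rule to $(g+t)^{1/p}$ and let $t\downarrow0$. This gives
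$g^{1/p}\in W^{1,p}$ with gradient $-\Lambda g^{1/p}/p$, and likewise for the
exponent~$2$. So the model is continuously $L_2$-differentiable, hence LAN, and
$\int\Lambda\,dF=0$. An integrable density is not invariant under any nonzero
translation. Therefore $\theta$ is identifiable and $I$ is nonsingular. Every
identifiable, continuously $L_2$-differentiable model with nonsingular information has
an efficient estimator \citep[Sec.~2.5]{BKRW}. Let $T_n$ be one for~$\theta$.

Call $r>0$ admissible if the maximum of $L_n$ on the closed ball $B(T_n,r)$ exceeds its
maximum on the boundary. The admissible radii form an open set. In a fixed enumeration,
take the first admissible rational within $1/n$ of their infimum, and let $\log S_n$ be
the lexicographically first maximizer in that ball. If no radius is admissible, put
$\log S_n=T_n$. This rule is measurable. It suffices to show that, for each $\delta>0$,
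some $r<\delta/\sqrt n$ is admissible with probability tending to one.

Let $\theta$ be the true value, and put
\[
  Y_n(h)=\Bigl(\frac{L_n(\theta+h/\sqrt n)}{L_n(\theta)}\Bigr)^{1/p},\qquad
  \Delta_n(h)=n^{-1/2}\sum_i\Lambda(u_i-\theta-h/\sqrt n).
\]
As a product of continuous $W^{1,p}$ functions, $Y_n$ is continuous and locally in
$W^{1,p}$, with $\nabla Y_n=Y_n\Delta_n/p$. A change of measure and the
Marcinkiewicz--Zygmund inequality yield
\[
   \E\,Y_n(h)^p|\Delta_n(h)|^p\le\E|\Delta_n(0)|^p\le C\,\I_p(F).
\]
Let $Q_n(h)=\exp\{(h^\top\Delta_n(0)-h^\top Ih/2)/p\}$ and $D_n=Y_n-Q_n$. On every fixed
ball, $\|\nabla D_n\|_p=O_P(1)$. By LAN, $D_n(h)\to0$ in probability for each~$h$. By
Fubini's theorem, the volume of $\{|D_n|>\beta\}$ in a fixed ball therefore tends to
zero in probability, for each $\beta>0$.

The maximizer $h_n=I^{-1}\Delta_n(0)$ of $Q_n$ is tight, $Q_n(h_n)\ge1$, and
$c_n=\sqrt n(T_n-\theta)$ satisfies $c_n-h_n=o_P(1)$. There are nonrandom $\gamma>0$ and
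$0<\delta'<\delta/4$ such that $Q_n(h)/Q_n(h_n)$ is at most $1-4\gamma$ for
$|h-h_n|\ge\delta/4$, and at least $1-\gamma$ for $|h-h_n|\le\delta'$.

With probability tending to one, three things happen. First, $|c_n-h_n|\le\delta/4$.
Second, $|D_n|\le\gamma$ at some point of $B(h_n,\delta')$. Third, by
Lemma~\ref{sphere}, $|D_n|\le\gamma$ on a sphere about $c_n$ with radius in
$(\delta/2,\delta)$. That point lies inside that sphere and has
$Y_n\ge(1-2\gamma)Q_n(h_n)$, while $Y_n\le(1-3\gamma)Q_n(h_n)$ on the sphere.
\end{proof}

\subsection{Likelihoods without local maxima}

In both constructions we may take the true $\theta$ to be zero. For smooth $\eta$, let
$G_\eta$ be the probability measure proportional to $e^\eta\Phi$, and put
\[
   \En_p(\eta)=\int\bigl((e^\eta-1)^2+|\nabla\eta|^pe^\eta\bigr)\,d\Phi .
\]
If $\En_p(\eta)\le\eps^2/16$, the normalizing constant is within $\eps/4$ of one, and
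$G_\eta$ satisfies \eqref{near}. We also fix a smooth convex $\Theta\colon\R\to\R$ with
\begin{equation}\label{Theta}
   \Theta=0\ \text{ on }(-\infty,-1],\qquad\Theta(t)-\Theta(-t)=t .
\end{equation}
It is obtained by convolving $t_+$ with an even mollifier. Points of $\R^d$ are written
$u=(y,z)\in\R^m\times\R$, where $m=d-1$.

The next lemma gives a perturbation that curves upwards in some $y$-direction, except
in thin tubes, where it rises steeply in~$z$. The tubes are cheap because points of
$\R^m$ have zero $m$-capacity. We use a version of the standard $\log\log$ profile that
shows this.

\begin{Lem}\label{layer}
Let $m\ge2$, $a\in\R$, $N\in\mathbb N$, $K\ge1$ and $0<\rho<1/4$. For all small $s>0$
there is a smooth $\eta_s$, with bounded first and second derivatives, such that
\[
  0\le\eta_s\le6K,\qquad\partial_z\eta_s\ge0,\qquad\eta_s=0\ \text{ for }z\le a,
\]
and $\eta_s,\nabla\eta_s\to0$ in $L_m(\Phi)$ as $s\to0$. Moreover, if $n\le N$ points
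$u_i=(y_i,z_i)$ satisfy $z_i\le a+2$ and
\begin{equation}\label{sep}
   \dist\bigl((y_{i1}-y_{j1})/s,\Z\bigr)\ge2\rho\qquad(i\ne j),
\end{equation}
then at least one of the following holds:
\begin{enumerate}
\item[(a)] $\sum_i\partial_z\eta_s(u_i)\ge K$;
\item[(b)] $\sum_iD_y^2\eta_s(u_i)$ has an eigenvalue of at least $K/m$;
\item[(c)] $D_y^2\eta_s(u_i)=0$ and $z_i<a+1$ for all $i$.
\end{enumerate}
\end{Lem}

\begin{proof}
Put $\omega(t)=e^{-1/(1-t)}/(t(2-\log t))$ on $(0,1)$, $\omega=0$ on $[1,\infty)$, and
$b(t)=\int_t^\infty\omega$. Then $b$ is smooth on $(0,\infty)$, $b(0+)=\infty$, and
$\int_0^1\omega^mt^{m-1}dt<\infty$. On $(0,1)$ we have $\omega\le1/(2t)$ and
$b''\ge\omega\,\{(1-t)^{-2}+1/(2t)\}$. With $t_0=1-1/m$, it follows that
\begin{equation}\label{b}
  b'^2\le b'',\qquad b''\ge\omega(t_0)\ \text{ on }(0,t_0],\qquad
  b''+(m-1)b'/t\ge b''/2\ \text{ on }[t_0,\infty).
\end{equation}

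Let $t(y)=\dist(y,\Z^m)/\rho$. By solving Poisson's equation on the torus, choose a
smooth $\Z^m$-periodic $H_0\ge0$ whose Laplacian is $1$ wherever $t\ge t_0$. Put
\[
  C_0=K+4K\sup\|D^2H_0\|,\qquad B=4(K+NC_0)/\omega(t_0),\qquad H=4KH_0+B\rho^2\,b(t).
\]
Both $H$ and $\nabla H$ are in $L_m$ of a period cell. Let $M$ be smooth, with
$0\le M'\le2K$, equal to $2K(z-a)$ for $z\le a+2$ and constant for $z\ge a+3$.
For $s\le1$ define
\[
  \Theta_s(x)=s\,\Theta(x/s-1),\qquad v(y)=2s+s^2H(y/s),\qquad
  \eta_s=\Theta_s(M(z))-\Theta_s(M(z)-v(y)).
\]
Note that $\Theta_s=0$ on $(-\infty,0]$, $\Theta_s'=1$ on $[2s,\infty)$, and
$0\le\Theta_s''\le C/s$. The second term of $\eta_s$ vanishes near the poles of~$v$, so
$\eta_s$ is smooth. It is periodic in~$y$, zero for $z\le a$, and independent of $z$ for
$z\ge a+3$. So its derivatives are bounded. Furthermore,
\[
  0\le\eta_s\le\min(v,6K),\quad|\nabla_y\eta_s|\le s|\nabla H(y/s)|,\quad
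  0\le\partial_z\eta_s\le2K,\quad\int\partial_z\eta_s\,dz\le v .
\]
These bounds give the convergence in $L_m(\Phi)$.

Consider a point with $z\le a+2$, and put $w=\Theta_s'(M-v)$. If $M<2s$, then
$D_y^2\eta_s=0$ and $z<a+1$. Otherwise $\partial_z\eta_s=2K(1-w)$, and we call the point
active. If (a) and (c) both fail, some $u_i$ is active, and every active $u_i$ has
$w>1/2$. At these points, with $H$ and $t$ evaluated at $y/s$,
\[
   D_y^2\eta_s=w\,D^2H-s^2\,\Theta_s''(M-v)\,\nabla H\,\nabla H^\top .
\]
The subtracted matrix is positive semidefinite. By the first inequality in \eqref{b},
its trace is at most $K+Bb''(t)/4$ once $s$ is small. Consequently:
\begin{itemize}
\item if $t\ge t_0$, the trace of $D_y^2\eta_s$ is at least
$\frac12(4K+Bb''/2)-K-Bb''/4=K$;
\item if $t\ge1$, its norm is at most $C_0$;
\item if $t<t_0$, its quadratic form in the radial direction is at least
$Bb''/4-C_0\ge K+(N-1)C_0$.
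\end{itemize}
If all active points have $t\ge t_0$, summing traces gives (b). If one has $t<t_0$, all
other points have $t\ge1$ by \eqref{sep}, and its radial direction gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nomax}]
Let $U_i=(Y_i,Z_i)$ be i.i.d.\ from any law $\kappa\Phi$ with $\kappa\ge1/2$ and
$\int\kappa^2d\Phi\le2$. For $k\ge0$ put $\eps_k=2^{-k}\eps/6$. We can choose $N_k$, and
then $\rho_k$, so that for all such laws and all $s_k\in(0,1]$ each of the following
fails with probability at most~$\eps_k$:
\begin{enumerate}
\item[1)] $\sup_n\bar Z_n\le2/\eps_k$, where $\bar Z_n$ is the sample mean;
\item[2)] $\max_{i\le N_k}Z_i>2/\eps_k+k+1$;
\item[3)] $U_1,\dots,U_{N_k}$ satisfy \eqref{sep} with $s=s_k$ and $\rho=\rho_k$.
\end{enumerate}
For 1), use the maximal inequality for reverse martingales and $\E|Z_1|\le2$. For 2),
use $\kappa\ge1/2$. For 3), a given pair fails with probability at most $8\rho_k$
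under~$\Phi$. By Cauchy--Schwarz, it fails with probability at most $2\sqrt{8\rho_k}$
under $\kappa\Phi$. Let $\Omega_k$ be the event that 1)--3) hold.

Choose $\eta_0,\eta_1,\dots$ successively. Given the earlier ones, put
$C_k=1+\sum_{j<k}\sup\|D_y^2\eta_j\|$ and take $K_k>N_k\max(k+1,mC_k)$. Let $\eta_k$ come
from Lemma~\ref{layer} with parameters $a=k-1$, $N_k$, $K_k$, $\rho_k$ and $s=s_k$. As
$s_k\to0$, the quantity $\En_m(\eta_0+\dots+\eta_k)$ tends to
$\En_m(\eta_0+\dots+\eta_{k-1})$. So we can keep it strictly below $\eps^2/16$.

The sum $\eta=\sum_k\eta_k\ge0$ is locally finite, and $\En_m(\eta)\le\eps^2/16$ by
Fatou's lemma. Hence $G_\eta$ satisfies \eqref{near} with $p=m$, and
$\kappa\ge1/(1+\eps/4)$. In particular, the bounds for 1)--3) apply to it.

Let $\theta\in\R^d$ be any root at sample size~$n$, and write $u_i=U_i-\theta=(y_i,z_i)$.
The last component of the likelihood equation is
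\begin{equation}\label{zeq}
   \sum_iz_i=\sum_k\sum_i\partial_z\eta_k(u_i).
\end{equation}
Thus $\bar z\ge0$, and statement (c) fails for~$\eta_0$. It holds for all large indices.
Let $k$ be the largest index for which it fails. Since it holds for $k+1$, all
$z_i<k+1$, and therefore
\begin{equation}\label{range}
   \max_{i\le n}Z_i-\bar Z_n=\max_iz_i-\bar z<k+1 .
\end{equation}

Suppose that $\Omega_k$ occurs. Then 1), 2) and \eqref{range} force $n<N_k$. By 3),
Lemma~\ref{layer} applies to $\eta_k$ and the points~$u_i$. Statement (a) contradicts
\eqref{zeq}, because $K_k>n(k+1)$. So (b) holds. In the $y$-Hessian of $\log L_n$ at
$\theta$, the indices above $k$ contribute nothing. The lower indices and the normal
density together contribute a matrix of norm at most $nC_k<K_k/m$. Hence the Hessian has
a positive eigenvalue.

On $\bigcap_k\Omega_k$, which has probability at least $1-\eps$, this covers all $n$ and
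all roots. That proves~i). By Borel--Cantelli, almost surely $\Omega_k$ occurs for all
large~$k$. The left side of \eqref{range} does not depend on the root and tends to
infinity almost surely. That proves~ii).
\end{proof}

\subsection{Likelihood equations without roots}

Fix an integer $q\ge2$, and let $m=2q-2$. The polygon $P$ in the next lemma has only
integer slopes, but smoothing its corners produces all the slopes in between. We use the
variables $y$ to confine the unwanted slopes to places where the gradient is large.
Roughly speaking, each side of the polygon is continued beyond its corners on a set of
small $q$-capacity.

\begin{Lem}\label{poly}
Let $J\in\mathbb N$, $P(z)=-\sum_{j=1}^J(z-j)_+$ and $R,\eps>0$. There are uniformly
bounded smooth functions $\Psi_s$ on $\R^m\times(0,J+1)$ that converge to $P$ in
$W^{1,q}$ on bounded sets as $s\to0$, and satisfy, at every point,
\begin{equation}\label{quant}
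   |\nabla\Psi_s|\le R\quad\Longrightarrow\quad\dist(\partial_z\Psi_s,\Z)\le\eps .
\end{equation}
\end{Lem}

\begin{proof}
\emph{Step 1: folding onto a triangle.}
Let $0\le t_{(1)}\le\dots\le t_{(m)}\le1$ be the numbers $\dist(y_i,2\Z)$ in increasing
order. The map
\[
  \lambda(y)=\bigl(t_{(q-1)},\;t_{(q)}-t_{(q-1)}\bigr)
\]
is Lipschitz and periodic, with values in the triangle
$\triangle=\{\lambda_1,\lambda_2\ge0,\ \lambda_1+\lambda_2\le1\}$.

Let $\lambda\in\triangle$ not be a vertex. Call $w\in[-1,1]^2$ \emph{tangent}
at~$\lambda$ if $\lambda$ is interior, or if $w$ is parallel to the side
containing~$\lambda$. If $w$ is tangent at $\lambda(y_0)$, there is $\tilde w\in\R^m$
with $|\tilde w|\le2\sqrt m$ and
\begin{equation}\label{lift}
  \lambda(y+t\tilde w)=\lambda(y)+tw\qquad\text{for $y$ near $y_0$ and $t$ near $0$.}
\end{equation}
To see this, change all the distances that equal $t_{(q-1)}$ at $y_0$ with speed $w_1$,
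and all those that equal $t_{(q)}$ with speed $w_1+w_2$. Tangency makes these rules
consistent, and ensures that distances equal to $0$ or $1$ do not move.

Let $r(y)$ be one of
\begin{equation}\label{radii}
  1-\lambda_1,\qquad1-\lambda_2,\qquad|\lambda|/2,\qquad|\lambda-\pi|/2,
\end{equation}
where $\pi$ is a point of the hypotenuse. In each case, $r\le\rho$ confines at least $q$
of the ordered distances to prescribed intervals of length $O(\rho)$. They are,
respectively, the largest~$q$, all~$m$, the smallest~$q$, and the largest~$q$. So in a
period cell, uniformly in~$\pi$,
\begin{equation}\label{vol}
   \operatorname{vol}\{r\le\rho\}\le C\rho^q .
\end{equation}

\emph{Step 2: cutoffs.}
Let $\gamma$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on
$[\frac12,\infty)$, with $\gamma'>0$ in between. For $0\le r\le1$ and $\tau\ge0$ put
\[
   \ell(r)=\log\log(e/r),\qquad\chi(r,\tau)=\gamma(\ell(r)-\tau),
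\]
with $\ell(0)=\infty$. Then $\chi$ is smooth, nonincreasing in $r$, and equal to $1$ near
$r=0$. Its \emph{flank} is the set where $\ell(r)-\tau\in[\frac14,\frac12]$. Since
$|\ell'|\ge1$,
\begin{equation}\label{chi}
   |\partial_\tau\chi|=\gamma'(\ell(r)-\tau)\le|\partial_r\chi| .
\end{equation}
On the shell $e^{-k}<r\le e^{1-k}$ we have $|\partial_r\chi|\le Ce^k/k$, and
$\partial_r\chi=0$ unless $k+1\ge e^\tau$. Summing over $k\ge1$ and using \eqref{vol}
and $q\ge2$, we get
\begin{equation}\label{cap}
   \int_{\rm cell}|\partial_r\chi(r(y),\tau)|^q\,dy\le Ce^{-\tau}.
\end{equation}
Write $\ell_k=\ell(1-\lambda_k)$ for $k=1,2$. Direct computation gives
$\frac12<\ell(\frac12)<1$ and, on~$\triangle$,
\begin{equation}\label{num}
   \max(\ell_1,\ell_2)\ge1\quad\Longrightarrow\quad\min(\ell_1,\ell_2)<\tfrac14 .
\end{equation}

\emph{Step 3: the construction.}
Fix an integer $K>R+J+1$, and put $A=4\sqrt m\,R+1$. We choose, in this order,
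$\zeta_*\ge1$ large, $\delta$ small, $s$ small, $T$ large and $\epsilon_0$ small. Only
$T$ and $\epsilon_0$ depend on~$s$. Let
\[
  \tau(\zeta)=\delta\,\Theta(|\zeta|-\zeta_*-1),\qquad
  H(\lambda)=\lambda_1+\lambda_2-\tfrac12\sqrt{(\lambda_1-\lambda_2)^2+\epsilon_0^2}.
\]
Thus $\tau=0$ for $|\zeta|\le\zeta_*$, $|\tau'|\le\delta$, and
$\delta(|\zeta|-\zeta_*-1)\le\tau\le\delta|\zeta|$. Let $\pi(\zeta)$ be the point of the
hypotenuse with $\ell_1=\ell(\frac12)+\tau(\zeta)$ if $\zeta\ge0$, and with
$\ell_2=\ell(\frac12)+\tau(\zeta)$ if $\zeta\le0$. It equals $(\frac12,\frac12)$ for
$|\zeta|\le\zeta_*$, depends smoothly on~$\zeta$, and has $|\pi'|\le2\delta$.

With $\zeta_j=(z-j)/s$ and $\tau_j=\tau(\zeta_j)$, define on $\triangle\times[0,J+1]$
\begin{align*}
  W_j&=\Theta(\zeta_j)\bigl\{\chi(1-\lambda_1,\tau_j)-1\bigr\}
        +\Theta(-\zeta_j)\,\chi(1-\lambda_2,\tau_j),\\
  \Gamma&=s\sum_{j=1}^J\Bigl\{W_j+A\bigl(1-\gamma(\tau_j)\bigr)H\Bigr\}
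     +K(1+z)\Bigl\{\sum_{j=1}^J\chi\bigl(\tfrac12|\lambda-\pi(\zeta_j)|,T\bigr)
                   -\chi\bigl(\tfrac12|\lambda|,T\bigr)\Bigr\}.
\end{align*}
The function $\Gamma$ is smooth. We call the two cutoffs in $W_j$ \emph{ramps}. The first
is present for $\zeta_j\ge-1$ and the second for $\zeta_j\le1$. We call the cutoffs
centred at $\pi(\zeta_j)$ \emph{peaks}, and the last cutoff the \emph{pit}.

For fixed $z$, assign to $j$ the band $\{\frac14\le\ell_1-\tau_j\le1\}$ if
$\zeta_j\ge-1$, and the band $\{\frac14\le\ell_2-\tau_j\le1\}$ if $\zeta_j\le1$. For
small $s$ and $i\ne j$ we have $\max(\tau_i,\tau_j)\ge2$. We also have
$|\tau_i-\tau_j|\ge2$ if $\zeta_i,\zeta_j$ are both $\ge-1$ or both $\le1$. Together with
\eqref{num}, this shows that bands of different indices are disjoint. No band
contains~$0$. Each contains the flank of its ramp and, off that flank, a neighbourhood
of $\pi(\zeta_j)$ in~$\triangle$.

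By compactness in $z$, we can therefore take $T$ so large that the following holds. The
support of the $j$th peak lies in the bands of~$j$, and misses the ramp flanks and the
two legs of~$\triangle$. The support of the pit misses all bands and the hypotenuse.
Then all flanks are disjoint, except possibly those of the two ramps of an index with
$|\zeta_j|\le1$. Finally, take $\epsilon_0<1$ so small that $\chi(r,T)=1$ for
$r\le\epsilon_0$.

\emph{Step 4: the slopes of $\Gamma$.}
Call $(\lambda,z)$ \emph{steep} if $|\partial_w\Gamma|>2\sqrt m\,Rs$ for some $w$ tangent
at~$\lambda$. We claim that every point that is not steep satisfies
\begin{equation}\label{alt}
   |\partial_z\Gamma|>R+1\qquad\text{or}\qquad\dist(\partial_z\Gamma,\Z)<\eps/2 .
\end{equation}

Suppose first that $|\zeta_j|\le\zeta_*$ for some~$j$, and that
$\max(\ell_1,\ell_2)\le1$. Then $\tau_j=0$, and the terms of the other indices are
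locally constant in~$\lambda$. Take $w=(1,1)$ in the interior, $w=(1,0)$ or $(0,1)$ on
the legs, and $w=\pm(1,-1)$ pointing to the midpoint on the hypotenuse. Both ramps of
index $j$ are nondecreasing in direction~$w$; on the hypotenuse this uses
$\chi(1-\lambda_k,0)=1$ for $\lambda_k\ge\frac12$. The same holds for the $j$th peak,
which is centred at the midpoint, and for the negative of the pit.

Also $\partial_wH\ge\frac12$, and hence $\partial_w\Gamma\ge sA/2$, apart from two
exceptions. One is $\lambda=0$, where no $w$ has been defined. The other is the part of
the hypotenuse with $|\lambda_1-\lambda_2|<\epsilon_0$. So all other points are steep.
At the exceptions,the pit or the peak equals one, and each $sW_i$ has $z$-derivative in $[-1,0]$. Thus
$|\partial_z\Gamma|\ge K-J>R+1$ there.

Now consider any remaining point. If $|\zeta_j|\le\zeta_*$, then by \eqref{num} the two
ramps of $j$ are locally equal to $(1,0)$ or $(0,1)$. By \eqref{Theta}, $sW_j$ is then
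locally $0$ or $j-z$. If $|\zeta_j|>\zeta_*$, only one ramp of $j$ is present, and its
coefficient in $\Gamma$ is $|z-j|$.

The terms containing $H$ have $\lambda$-gradient $O(sA)$ and $z$-derivative
$O(\delta A)$. Here and in the rest of this step, implied constants do not depend on
$\zeta_*,\delta,s,T,\epsilon_0$. If the point lies in no flank, it follows that
$\dist(\partial_z\Gamma,\Z)=O(\delta A)$.

Otherwise it lies in the flank of exactly one cutoff~$\chi$. Up to sign, the coefficient
of that cutoff is $h(z)=|z-j|$ or $h(z)=K(1+z)$. For small $s$ we have $h\ge s\zeta_*$,
and $h'$ is an integer of modulus at most~$K$. There is a tangent $w$ with
$|\partial_wr|\ge\frac12$, where $r$ is the relevant function in \eqref{radii}. For a
ramp in $\lambda_k$, take $w_k=1$, which is possible because $0<\lambda_k<1$. For a peak
or the pit, take the unit radial vector.

If the point is not steep, then $h|\partial_r\chi|=O(sA)$. By \eqref{chi} and the bounds
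on $\tau'$ and $\pi'$, the total $z$-derivative of the cutoff is at most
$(\delta/s)|\partial_r\chi|$ in modulus. So it contributes $O(\delta A)$ to
$\partial_z\Gamma$, and
\[
   \dist(\partial_z\Gamma,\Z)\le K\min(\chi,1-\chi)+O(\delta A).
\]
By \eqref{chi} again, the corresponding value of $\gamma'$ is $O(A/\zeta_*)$. Since
$\gamma'>0$ wherever $0<\gamma<1$, a large $\zeta_*$ forces
$\min(\chi,1-\chi)<\eps/(4K)$. A small $\delta$ now gives \eqref{alt}.

\emph{Step 5: smoothing.}
Put $\Psi^0(y,z)=\Gamma(\lambda(y/s),z)$. This function is Lipschitz, periodic in~$y$,
and has continuous $z$-derivatives of all orders. Mollification in $y$ gives a smooth
function~$\Psi_s$. The set
\[
  \Sigma=\bigl\{|\partial_z\Psi^0|\le R+1,\ \dist(\partial_z\Psi^0,\Z)\ge\eps/2\bigr\}
\]
is compact modulo periods, and its points correspond to steep points. By \eqref{lift},
each of them has a neighbourhood on which $\partial_{\tilde w}\Psi^0>2\sqrt m\,R$, for
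one constant vector with $|\tilde w|\le2\sqrt m$. A sufficiently fine mollification
therefore has $|\nabla_y\Psi_s|>R$ on~$\Sigma$. It also has
$|\partial_z\Psi_s-\partial_z\Psi^0|<\min(1,\eps/2)$ everywhere. This proves
\eqref{quant}.

\emph{Step 6: convergence.}
The functions $\Gamma$ are bounded uniformly in $s$ and~$T$. By periodicity, integrals
over bounded sets of $y$ are controlled by averages over a cell.

For $z\ne j$ we have $\tau_j\to\infty$ as $s\to0$. So by \eqref{vol} the ramps tend to
zero in measure, and $sW_j\to-(z-j)_+$ boundedly in measure. The part of
$\partial_z(sW_j)$ that comes from differentiating $\Theta(\pm\zeta_j)$ tends to
$-1_{\{z>j\}}$ in the same sense. By \eqref{chi} and \eqref{cap}, the $q$th power of the
rest of the gradient has integral at most
\[
   Cs\int_\R(1+|\zeta|)^q\,e^{-\tau(\zeta)}\,d\zeta=O(s).
\]
The terms containing $H$ are $O(s)$, have bounded gradients in $(y,z)$, and vanish
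outside $z$-intervals of length $O(s)$. For fixed~$s$, the peaks and the pit tend to zero
in $W^{1,q}$ as $T\to\infty$, by \eqref{vol} and \eqref{cap}. It remains to take $T$
large enough, and the mollifier fine enough, for each~$s$.
\end{proof}

We now place this function in a region that the sample visits about once. A single
observation there cancels the curvature of the whole log-likelihood in one direction.

\begin{Lem}\label{stage}
Let $d=2q-1$, $\eta\in C_c^\infty(\R^d)$ and $\eps,R_0>0$. There are $n>1/\eps$ and
$\xi\in C_c^\infty(\R^d)$, vanishing on $B(0,R_0)$, such that $\En_q(\xi)\le\eps$ and the
following holds. With probability at least $1/e-\eps$, for $n$ observations from
$G_{\eta+\xi}$, the likelihood equation of its location family has no root with
$|\theta|\le r_n$.
\end{Lem}

\begin{proof}
Let $G=G_\eta$ have score $\Lambda(u)=u-\nabla\eta(u)$ and information matrix~$I$, and
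put $B=I^{1/2}$. Let $Q$ be the unit ball about a point $u_0$, and put
\[
   n=\lfloor1/G(Q)\rfloor,\qquad a=n^{3/(4q)} .
\]
Unless stated otherwise, limits refer to $|u_0|\to\infty$. Then $\log n\sim|u_0|^2/2$,
and
\begin{equation}\label{orders}
   \sqrt n\,r_n+nr_n^2=o(a),\qquad a^2\le a^q=o(n).
\end{equation}
Let $Q^\pm$ be the balls about $u_0$ with radii $1\pm2r_n$. The density of $G$ varies on
$Q^+$ by a factor $n^{o(1)}$, and $r_n\le n^{-1/3}$. So $nG(Q^\pm)\to1$.

In this proof, $(y,z)$ denotes the affine coordinates
\[
   (y(u),z(u))=(n/a)\,B(u-u_0)+(0,z_0).
\]
Choose $z_0$ and $J$ so that $1\le z\le J$ on~$Q^+$.

Let $U_1,\dots,U_n$ be drawn from~$G$. Put $S=\sum_j\Lambda(U_j)$ and
$S^{(i)}=S-\Lambda(U_i)$. The first and second derivatives of $\Lambda$ are bounded, and
$\int D\Lambda\,dG=I$. By Taylor's formula and \eqref{orders},
\[
  \sum_j\Lambda(U_j-\theta)=S-nI\theta+o_P(a)\qquad\text{uniformly for }|\theta|\le r_n .
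\]
Also $\sup_{Q^+}|\Lambda|=o(a)$. We claim that, if $\eps_n\to0$ slowly enough, the
following event $\Omega$ has probability tending to $1/e$: there is an index $i$ such
that
\begin{enumerate}
\item[1)] $U_i\in Q^-$, and $U_j\notin Q^+$ for all $j\ne i$;
\item[2)] $|S^{(i)}|\le n$, and
$\bigl|B^{-1}\bigl(\sum_j\Lambda(U_j-\theta)-S^{(i)}+nI\theta\bigr)\bigr|\le\eps_na$
for all $|\theta|\le r_n$;
\item[3)] $\dist\bigl((B^{-1}S^{(i)})_d/a-z(U_i)+\frac12,\;\Z\bigr)>2\eps_n$.
\end{enumerate}
Indeed, 1) holds for some $i$ with probability tending to $1/e$, and 2) has just been
checked. The variable $(B^{-1}S^{(i)})_d$ is a sum of $n-1$ i.i.d.\ standardized
variables, whose law is fixed and has a third moment. The Chebyshev and Berry--Esseen
inequalities give, for each $M\ge1$,
\[
  \sup_c\Pr\bigl\{\dist\bigl((B^{-1}S^{(i)})_d/a-c,\Z\bigr)\le2\eps_n\bigr\}
  \le\frac1{M^2}+C\,\frac{M\sqrt n}{a}\cdot\frac{\eps_na+1}{\sqrt n}.
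\]
So this supremum tends to zero. Since $U_i$ is independent of $S^{(i)}$, the probability
that some $U_i\in Q^-$ violates 3) is at most $nG(Q^-)\,o(1)=o(1)$. The claim follows.

Take $\Psi_s$ from Lemma~\ref{poly}, with tolerance $\eps_n$ and with a constant $R$ to
be specified below. Let $0\le\psi\le1$ be smooth, equal to $1$ on~$Q$, supported in the
open ball of radius $1+r_n$ about~$u_0$, and with $|\nabla\psi|\le2/r_n$. Define
\[
   \xi(u)=\psi(u)\,\frac{a^2}{n}\Bigl\{\Psi_s(y,z)+\tfrac12z(z-1)\Bigr\}.
\]
Suppose that $\Omega$ occurs and that $\theta$, with $|\theta|\le r_n$, is a root for
$G_{\eta+\xi}$. By 1), the likelihood equation is
$\sum_j\Lambda(U_j-\theta)=\nabla\xi(U_i-\theta)$, and $\psi=1$ near $U_i-\theta$.
Multiply by $B^{-1}/a$ and use 2). With $e_d$ the last unit vector, and $\nabla\Psi_s$
evaluated at the coordinates of $U_i-\theta$, we get
\[
  \Bigl|\nabla\Psi_s-\Bigl\{\frac{B^{-1}S^{(i)}}a-\frac naB\theta
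         -\bigl(z(U_i-\theta)-\tfrac12\bigr)e_d\Bigr\}\Bigr|\le\eps_n .
\]
This bounds $|\nabla\Psi_s|$ by a nonrandom number that does not depend on~$\Psi_s$. We
take that number as~$R$.

Now $z(U_i-\theta)=z(U_i)-(n/a)(B\theta)_d$, so $\theta$ cancels from the last component.
Hence $\partial_z\Psi_s$ is within $\eps_n$ of the number in~3), and is therefore more
than $\eps_n$ away from~$\Z$. This contradicts \eqref{quant}. So on $\Omega$ there is no
such root, whatever the value of~$s$.

For fixed $u_0$, let $s\to0$. Then $\xi$ stays uniformly bounded and converges in
$W^{1,q}$ to
\[
   \xi_0=\psi\,\frac{a^2}n\Bigl\{P(z)+\tfrac12z(z-1)\Bigr\}.
\]
For integer $k$ and $k\le z\le k+1$, the expression in braces equals $(z-k)(z-k-1)/2$.
Thus $|\xi_0|\le a^2/n$ and $|\nabla\xi_0|\le Ca+Ca^2/(nr_n)\le Ca$. Choosing $s$ small
enough for each~$u_0$, we obtain from \eqref{orders}
\[
   \En_q(\xi)=O(a^q/n)=o(1),\qquad n\int|e^\xi-1|\,dG=O(a^2/n)=o(1).
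\]
By the second bound, the $n$-fold products of $G$ and $G_{\eta+\xi}$ are $o(1)$ apart in
total variation. So $\Omega$ has probability $1/e+o(1)$ under the latter as well. Take
$|u_0|$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{noroot}]
Let first $d=2q-1$. Put $n_0=R_0=1$. For $k\ge1$, apply Lemma~\ref{stage} to
$\xi_1+\dots+\xi_{k-1}$, with radius $R_{k-1}$ and tolerance
$\eps_k=4^{-k}n_{k-1}^{-4}\,\eps^2/16$. This gives $n_k>n_{k-1}$ and~$\xi_k$. Let
$G_k=G_{\xi_1+\dots+\xi_k}$. Choose $R_k>R_{k-1}+1$ so that $B(0,R_k-2)$ contains the
supports of $\xi_1,\dots,\xi_k$ and, with probability at least $1-1/k$, a whole sample of
size $n_k$ from~$G_k$.

The sum $\eta=\sum_k\xi_k$ is locally finite, and its terms have disjoint supports. So
$\En_q(\eta)=\sum_k\En_q(\xi_k)\le\eps^2/16$, and $G_\eta$ satisfies \eqref{near}.
Moreover,
\[
   n_k\|G_\eta-G_k\|_{\rm TV}\le Cn_k\sum_{j>k}\sqrt{\eps_j}\longrightarrow0 .
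\]
For samples in $B(0,R_k-2)$, the likelihood equations of $G_\eta$ and $G_k$ agree on
$|\theta|\le1$. At sample size $n_k$, therefore, the equation of $G_\eta$ has no root
with $|\theta|\le r_{n_k}$, with probability at least $1/e-o(1)$ under~$G_\eta$. The last
assertion of the theorem follows from $\sqrt n\,r_n\to\infty$.

For $d=2q$, append an independent standard normal coordinate. This preserves
\eqref{near}, and the first $2q-1$ coordinates of any root solve the previous equation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{noM}]
The matrix $V-I^{-1}$ is the covariance of $A^{-1}\phi-I^{-1}\Lambda$. If it vanishes,
then $\phi=AI^{-1}\Lambda$ almost everywhere. By continuity and positivity of the
density, this holds throughout $(0,\infty)^d$. Then $S_n$ is $\sqrt n$-consistent and is
a root with probability tending to one, contrary to Theorem~\ref{noroot}.
\end{proof}

\end{document}
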